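# SHEARER-TYPE INEQUALITIES FOR THE NOISE PENALTY IN PRIMAL-DUAL LANGEVIN FEDERATED LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Primal-dual federated learning with a Langevin oracle minimizes the training loss plus one noise penalty per node. Nodes that pool their data pay a single penalty. We ask whether the penalty of the fully pooled data can be divided among the clients so that no group is charged more than it would pay alone. For arbitrary convex losses we give explicit prices that achieve this within a factor $1+\varepsilon$, when the group's own penalty is measured at a noise radius larger by $O(\varepsilon^{-3})$. The constants do not depend on the dimension, the number of clients, the smoothness or the heterogeneity. In dimension one, and under reflection symmetries in every dimension, we obtain an exact division. As a consequence, the Gaussian correlation inequality extends from partitions to fractional covers, as in Shearer's lemma. The extension is exact for unconditional convex sets. For all symmetric convex sets it holds with exponent $1+\varepsilon$ after a dimension-free dilation.

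## 1 INTRODUCTION

Federated learning trains one model on data that stay with many clients. When the clients' data differ, primal-dual methods such as FedPD (Zhang et al., 2020) use a dual variable at each node to cancel the local gradient. The noise intrinsic algorithm of Anonymous (n.d.) replaces the local solver of FedPD by an average of Langevin samples, and interprets the result as a min-max problem. After the dual variables are optimized, each node contributes its loss and a nonnegative *noise penalty* to that problem.

The total penalty depends on how the data are grouped into nodes. Write $R(S)$ for the penalty of a node holding the data of the clients in $S\subseteq[N]=\{1,\dots,N\}$. Can $R([N])$ be split among the clients so that every group $S$ pays at most $R(S)$? Equivalently, does $R$ satisfy the fractional form of Shearer's inequality (Chung et al., 1986)? The first case not settled by subadditivity is

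$$2R(\{1,2,3\})\le R(\{1,2\})+R(\{2,3\})+R(\{1,3\}).$$

There are three obstacles.

Firstly, the usual route to Shearer's inequality is submodularity. It works for quadratic losses, where $R$ is a log-determinant. For general convex losses, submodularity already fails in the plane (Section 6.2).

Secondly, subadditivity is not enough. Combined with rounding of fractional covers (Chvátal, 1979), it loses a factor of order $\log N$. This loss is unavoidable for general subadditive functions (Bhawalkar & Roughgarden, 2011).

Thirdly, the question contains the Gaussian correlation inequality, which is the case of two clients with symmetric hard constraints.

Several works treat that two-client case. Royen (2014) proved it for symmetric convex sets, and Nakamura and Tsuji (2025) for centered ones. Courtade (2026) proved a tilted functional version, which says exactly that $R$ is subadditive. It is the closest earlier result, and we use it. Milman, Nakamura and Tsuji (2026) and Al-Ghattas and Gamarnik (2027) strengthened the inequality by a factor involving a Minkowski sum or difference. In the versions of these results for many sets, each input set enters with exponent one, so they give no credit for a constraint that is covered several times. On the learning side, Donahue and Kleinberg (2020) studied stable coalitions in simple estimation models. Agussurja et al. (2022) studied Shapley values of Bayesian learning games through their log-determinant limit.

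We price each client by integrating, over all noise levels, the covariance between its gradient and the pooled Langevin sample. The main step bounds a group's price at one noise level by an increment of that group's own penalty, whatever the other clients' losses are. Our contributions are the following.

- For all convex losses, we prove Shearer's inequality with factor $1+\varepsilon$ and noise radius enlarged by $O(\varepsilon^{-3})$. We also prove it with factor $9+\log(1/\varepsilon)$ and radius enlarged by $1+\varepsilon$ (Theorem 4.2 and Corollary 4.3). Thus either constant can be brought arbitrarily close to one, uniformly in $N$ and the dimension.
- We prove the exact inequality for all convex losses in dimension one, and for losses with enough reflection symmetries in every dimension (Theorem 5.2).

Whether both constants can equal one for all convex losses remains open.

## 2 PRELIMINARIES

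### 2.1 AUGMENTED LAGRANGIAN WITH A LANGEVIN ORACLE

Client $i$ has a convex loss $F_i:\mathbb R^d\to\mathbb R$ with Lipschitz gradient. The Lipschitz constant enters none of our bounds. We write $F_S=\sum_{i\in S}F_i$, and use the same convention for other quantities indexed by clients.

Given a server model $x$, a dual variable $\lambda_i$ and parameters $\beta,\gamma>0$, the Langevin oracle of node $i$ has stationary density proportional to $e^{-\beta\mathcal L_i}$, where

$$\mathcal L_i(x',x,\lambda_i)=F_i(x')+\langle\lambda_i,x'-x\rangle+\tfrac\gamma2|x'-x|^2 .$$

The problem formulated by Anonymous (n.d.) is $\max_x\min_\lambda J(x,\lambda)$, with

$$J(x,\lambda)=\frac1N\sum_{i=1}^N\log\int e^{-\beta\mathcal L_i(x',x,\lambda_i)}\,dx'. \tag{1}$$

For $\lambda=0$ the summands are the local entropies of Chaudhari et al. (2019). We fix $\beta$ and call $r=(\beta\gamma)^{-1/2}$ the *noise radius*. Multiplying $r$ by $c$ means dividing $\gamma$ by $c^2$.

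### 2.2 THE TILTED GAUSSIAN FREE ENERGY

Let $Z$ be a standard Gaussian vector. For a convex $f:\mathbb R^n\to\mathbb R$ put

$$\Gamma[f]=\max_{\lambda\in\mathbb R^n}\ -\log\mathbb E\,e^{-f(Z)-\langle\lambda,Z\rangle},\qquad \Gamma_f(r)=\Gamma[f(r\,\cdot)].$$

The logarithm of the expectation is finite, smooth, strictly convex and coercive in $\lambda$, so the maximizer is unique. At the maximizer, the probability measure $\mu_f\propto e^{-f(z)-\langle\lambda,z\rangle-|z|^2/2}dz$ has mean zero. The Gibbs variational principle then gives

$$\Gamma[f]=\min\Big\{\int f\,d\nu+D(\nu):\ \nu\text{ has mean zero}\Big\}, \tag{2}$$

where $D$ is entropy relative to the standard Gaussian law. The minimum is attained at $\mu_f$.

When the argument of $\Gamma$ contains two variables $z,y\in\mathbb R^d$, it is regarded as a function on $\mathbb R^{2d}$. The following facts are immediate from the definition.

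- $\Gamma$ is monotone and invariant under orthogonal changes of variables.
- $\Gamma[f+\ell]=\Gamma[f]+\ell(0)$ for affine $\ell$.
- $\Gamma[f(z)+g(y)]=\Gamma[f]+\Gamma[g]$ and $\Gamma[f(az+by)]=\Gamma_f(\sqrt{a^2+b^2})$.

We use Corollary 2 of Courtade (2026). It states that if $\psi_1,\psi_2$ are upper semicontinuous and log-concave, with $0<\mathbb E\psi_j(Z)<\infty$ and $\mathbb E Z\psi_j(Z)=0$, then

$$\mathbb E\psi_1(Z)\,\mathbb E\psi_2(Z)\le\inf_\lambda\mathbb E\,\psi_1(Z)\psi_2(Z)e^{\langle\lambda,Z\rangle}.$$

Applied to the optimal tilts of $e^{-f}$ and $e^{-g}$, this gives

$$\Gamma[f+g]\le\Gamma[f]+\Gamma[g] \tag{3}$$

for all finite convex $f,g$. We also use Prékopa's theorem (1973), which states that marginals of log-concave functions are log-concave.

Call $g:\mathbb R^d\to\mathbb R$ *normalized* if it is convex, has Lipschitz gradient and satisfies $g\ge g(0)=0$. Then $g(sz)\le sg(z)$ for $s\in[0,1]$. Write $\bar g(z)=g(z)+g(-z)$. The next three lemmas adapt known arguments and are proved in the Appendix.

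**Lemma 2.1 (Contraction).** *If $p(z,y)$ and $g(y)$ are finite convex functions and $\theta\in[0,1]$, then*

$$\Gamma[p(z,\theta y)+g(y)]\le\Gamma[p(z,y)+g(y)].$$

*In particular, $\Gamma[p(\cdot,0)]+\Gamma[g]\le\Gamma[p(z,y)+g(y)]$.*

**Lemma 2.2 (Change of radius).** *Let $g$ be normalized. Then $\Gamma_g(r)$ is nonnegative, nondecreasing, smooth for $r>0$, convex in $\log r$, and $O(r^2)$ as $r\to0$. If $X\sim\mu_{g(r\cdot)}$, then*

$$r\Gamma_g'(r)=\mathbb E\langle\nabla g(rX),rX\rangle=d-\mathbb E|X|^2 .$$

**Lemma 2.3 (Symmetrization).** *If $g$ is normalized, then $\Gamma_{\bar g}(r)\le\Gamma_g(4r)$ for all $r>0$.*

## 3 PROBLEM FORMULATION

### 3.1 A COST SHARING PROBLEM FOR THE MIN-MAX OBJECTIVE

Fix any server model $x$. Define the normalized functions

$$f_i(z)=\beta\big(F_i(x+z)-F_i(x)-\langle\nabla F_i(x),z\rangle\big),\qquad f=f_{[N]}.$$

**Definition 3.1 (Noise penalty).** The noise penalty of a group $S$ at radius $r$ is $R_r(S)=\beta^{-1}\Gamma_{f_S}(r)$.

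Substituting $x'=x+rz$ in (1) gives

$$\min_\lambda J(x,\lambda)=\frac d2\log(2\pi r^2)-\frac\beta N\sum_{i=1}^N\big(F_i(x)+R_r(\{i\})\big).$$

So the min-max problem minimizes the total loss plus the total penalty. If the clients in $S$ merge into one node with loss $F_S$, their penalties are replaced by $R_r(S)$. By (3), merging never increases the total.

**Definition 3.2 (Fractional cover).** Weights $\alpha_S\ge0$ form a fractional cover if $\sum_{S\ni i}\alpha_S\ge1$ for every client $i$.

For example, let a random cohort $\mathbf S$ contain each client with probability at least $\rho$, with arbitrary dependence between clients. Then $\alpha_S=\mathbb P(\mathbf S=S)/\rho$ is a fractional cover.

**Definition 3.3 (Core).** Prices $p_i\ge0$ lie in the core if $p_{[N]}=R_r([N])$ and $p_S\le R_r(S)$ for all $S$.

By linear programming duality (Bondareva, 1963; Shapley, 1967), the core is nonempty if and only if every fractional cover satisfies

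$$R_r([N])\le\sum_S\alpha_SR_r(S). \tag{4}$$

### 3.2 PRICES FROM THE LANGEVIN ORACLE

For $u>0$ let $X_u\sim\mu_{f(u\cdot)}$. Then $x+uX_u$ is a stationary sample of the oracle for the pooled loss at radius $u$, with the optimal dual variable. Define

$$w_i(u)=\mathbb E\langle\nabla f_i(uX_u),uX_u\rangle,\qquad p_i(r)=\frac1\beta\int_0^r w_i(u)\,\frac{du}u. \tag{5}$$

The number $w_i(u)/\beta$ is the trace of the covariance between the sample and the gradient of $F_i$ at the sample. Convexity gives $w_i\ge0$. Lemma 2.2 gives

$$w_{[N]}(u)=u\Gamma_f'(u)\le d,\qquad p_{[N]}(r)=R_r([N]). \tag{6}$$

The prices therefore divide the pooled penalty exactly. It remains to bound what a group pays.

## 4 A STUDY ON SHEARER-TYPE BOUNDS

For normalized $g,h$ write

$$w(g\,|\,h)=\int\langle\nabla g(z),z\rangle\,d\mu_{g+h}(z).$$

Here $g$ represents the group and $h$ all the other clients.

**Theorem 4.1.** *For every $\varepsilon\in(0,1]$ there are numbers $0<B<A\le132\,\varepsilon^{-3}$, depending only on $\varepsilon$, such that in every dimension all normalized $g,h$ satisfy*

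$$w(g\,|\,h)\le(1+\varepsilon)\,\frac{\Gamma_{\bar g}(A)-\Gamma_{\bar g}(B)}{\log A-\log B}. \tag{7}$$

*Proof.* **Step 1: a finite difference.** We show that for every $\tau\in(0,1)$,

$$(1-\tau)\,w(g\,|\,h)\le\Gamma[h+\tau g(\cdot/\tau)]-\Gamma[h+\tau g]. \tag{8}$$

Let $\lambda$ be the optimal tilt for $g+h$, and let $m=\int g\,d\mu_{g+h}$. The function $(z,s)\mapsto sg(z/s)$ is jointly convex for $s>0$. By Prékopa's theorem,

$$\phi(s)=-\log\mathbb E\,e^{-h(Z)-sg(Z/s)-\langle\lambda,Z\rangle}$$

is convex. It satisfies $\phi(1)=\Gamma[g+h]$ and $\phi'(1)=m-w(g\,|\,h)$. Hence

$$\Gamma[h+\tau g(\cdot/\tau)]\ge\phi(\tau)\ge\Gamma[g+h]+(1-\tau)\big(w(g\,|\,h)-m\big).$$

Taking $\nu=\mu_{g+h}$ in (2) gives $\Gamma[h+\tau g]\le\Gamma[g+h]-(1-\tau)m$. Subtracting proves (8).

**Step 2: two pointwise inequalities.** Set

$$\delta=\frac\varepsilon2,\quad\theta=1-\delta,\quad a=\frac{\delta^2}8,\quad M=\frac2\delta,\quad\tau=\theta(1+a)+a,\quad\eta=a+\frac a\tau .$$

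Then $\frac12\le\theta<\tau$, $\ 1-\tau\ge\delta-\delta^2/4>0$, and $\eta\le3\delta^2/8<1$. Define the nonnegative convex functions

$$G=\tau g,\qquad V(y)=(1+a)\,G\Big(\frac y{1+a}\Big),\qquad q(z)=\bar g(z/a).$$

The function $q$ is even, and $G(\pm z/a)\le q(z)$. Consider the convex combinations

$$\frac y{1+a}=\frac1{1+a}\,z+\frac a{1+a}\cdot\frac{y-z}a,\qquad \frac z\tau=\frac{\theta(1+a)}\tau\cdot\frac y{1+a}+\frac a\tau\cdot\frac{z-\theta y}a .$$

Applying $G$ to each, and using $\theta<\tau$ in the second, we obtain for all $z,y$

$$V(y)\le G(z)+a\,q(z-y), \tag{9}$$

$$G(z/\tau)\le V(y)+\tfrac a\tau\,q(z-\theta y). \tag{10}$$

**Step 3: contracting the group without moving the others.** We use (9) to move the group's loss onto an auxiliary Gaussian variable. We then contract that variable and use (10) to move the loss back. Put

$$A=\frac{\sqrt{1+M^2}}a,\qquad B=\frac{(1-\eta)\theta M}a,$$

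so that $\Gamma[q(z-My)]=\Gamma_{\bar g}(A)$. Then

$$
\begin{aligned}
\Gamma[h+G]+\Gamma_{\bar g}(A)
&\ge\Gamma\big[h(z)+G(z)+q(z-My)\big]&&\text{by (3)}\\
&\ge\Gamma\big[h(z)+(1-a)\,q(z-My)+V(My)\big]&&\text{by (9)}\\
&\ge\Gamma\big[h(z)+(1-a)\,q(z-\theta My)+V(My)\big]&&\text{by Lemma 2.1}\\
&\ge\Gamma\big[h(z)+G(z/\tau)+(1-\eta)\,q(z-\theta My)\big]&&\text{by (10)}\\
&\ge\Gamma[h+G(\cdot/\tau)]+\Gamma\big[(1-\eta)\,q(\theta M\,\cdot)\big]&&\text{by Lemma 2.1}\\
&\ge\Gamma[h+G(\cdot/\tau)]+\Gamma_{\bar g}(B).
\end{aligned}
$$

The fifth line uses the second statement of Lemma 2.1 with $z$ and $y$ exchanged. The last line uses $(1-\eta)q(z)\ge q((1-\eta)z)$. Together with (8), this gives

$$(1-\tau)\,w(g\,|\,h)\le\Gamma_{\bar g}(A)-\Gamma_{\bar g}(B).$$

**Step 4: the constants.** Since $\delta\le\frac12$,

$$
\begin{aligned}
\log\frac AB&=\tfrac12\log\Big(1+\frac{\delta^2}4\Big)-\log(1-\delta)-\log(1-\eta)\\
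&\le\frac{\delta^2}8+\Big(\delta+\frac{4\delta^2}5\Big)+\frac{\delta^2}2\le\delta+\frac{3\delta^2}2\\
&\le(1+2\delta)\Big(\delta-\frac{\delta^2}4\Big)\le(1+\varepsilon)(1-\tau).
\end{aligned}
$$

This proves (7). Finally, $A=8\sqrt{4+\delta^2}/\delta^3\le132\,\varepsilon^{-3}$. □

The right side of (7) does not involve $h$. Suppose that $g$ depends on only $k$ coordinates. By Lemma 2.2 the quotient in (7) is then at most $k$, and letting $\varepsilon\to0$ gives $w(g\,|\,h)\le k$. This is a Gaussian functional form of the subspace concentration inequality for cone-volume measures (Henk & Linke, 2014; Böröczky & Henk, 2016). Theorem 4.1 needs no subspace: the dimension $k$ is replaced by the growth rate of the free energy of $\bar g$.

For symmetric sets there is another route to an estimate of this kind. It combines the inequality of Milman, Nakamura and Tsuji (2026) with the logarithmic Brunn–Minkowski inequality, whose recent proof is reported by Al-Ghattas and Gamarnik (2027). Our proof uses neither result.

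**Theorem 4.2.** *For all convex losses as in Section 2.1, all $x$ and $r$, all $S\subseteq[N]$ and all $\varepsilon\in(0,1]$, the prices (5) satisfy*

$$p_S(r)\le(1+\varepsilon)\,R_{528r/\varepsilon^3}(S), \tag{11}$$

$$p_S(r)\le\Big(9+\log\frac1\varepsilon\Big)R_{(1+\varepsilon)r}(S). \tag{12}$$

*If $R_r(S)>0$, then also*

$$p_S(r)\le\Big(10+\log_+\frac d{\beta R_r(S)}\Big)R_r(S). \tag{13}$$

*Proof.* Put $g=f_S$ and $h=f_{[N]\setminus S}$, so that $w_S(u)=w(g(u\cdot)\,|\,h(u\cdot))$.

Apply Theorem 4.1 at each radius $u$ and integrate. The integrals converge at zero because $\Gamma_{\bar g}(u)=O(u^2)$. We get

$$
\begin{aligned}
\beta p_S(r)&\le\frac{1+\varepsilon}{\log(A/B)}\int_0^r\big(\Gamma_{\bar g}(Au)-\Gamma_{\bar g}(Bu)\big)\frac{du}u\\
&=\frac{1+\varepsilon}{\log(A/B)}\int_{Br}^{Ar}\Gamma_{\bar g}(u)\frac{du}u\ \le\ (1+\varepsilon)\,\Gamma_{\bar g}(Ar).
\end{aligned}
$$

Lemma 2.3 and $4A\le528\,\varepsilon^{-3}$ give (11).

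For (12), let $s=(1+\varepsilon)r$ and $\tau\in(0,1)$. Apply (8) to $g(\tau s\,\cdot)$ and $\tilde h=h(\tau s\,\cdot)$. Using $g\ge0$ and then (3),

$$(1-\tau)\,w_S(\tau s)\le\Gamma[\tilde h+g(s\,\cdot)]-\Gamma[\tilde h]\le\beta R_s(S).$$

By (11) with $\varepsilon=1$, we have $p_S(s/528)\le2R_s(S)$. Therefore

$$p_S(r)\le\Big(2+\int_{1/528}^{1/(1+\varepsilon)}\frac{d\tau}{\tau(1-\tau)}\Big)R_s(S)=\Big(2+\log\frac{527}\varepsilon\Big)R_s(S),$$

which implies (12).

Finally, $w_S\le d$ by (6). Applying (12) at radius $r/(1+\varepsilon)$ gives

$$p_S(r)\le p_S\Big(\frac r{1+\varepsilon}\Big)+\frac{d\varepsilon}\beta\le\Big(9+\log\frac1\varepsilon\Big)R_r(S)+\frac{d\varepsilon}\beta .$$

The choice $\varepsilon=\min\{1,\beta R_r(S)/d\}$ proves (13). □

The same prices serve every group and every $\varepsilon$. Summing over a cover gives the Shearer-type inequalities.

**Corollary 4.3.** *Let $\alpha$ be a fractional cover and $\varepsilon\in(0,1]$. Let $(\kappa,c)$ be either of the pairs*

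$$\big(1+\varepsilon,\ 528\,\varepsilon^{-3}\big),\qquad\big(9+\log(1/\varepsilon),\ 1+\varepsilon\big).$$

*Then*

$$R_r([N])\le\kappa\sum_S\alpha_SR_{cr}(S). \tag{14}$$

*Moreover, let $K_1,\dots,K_N\subseteq\mathbb R^d$ be closed, origin-symmetric convex sets with nonempty interior, and put $K_S=\bigcap_{i\in S}K_i$. Then*

$$\mathbb P\big(Z\in cK_{[N]}\big)\ge\prod_S\mathbb P(Z\in K_S)^{\kappa\alpha_S}. \tag{15}$$

*Proof.* The prices are nonnegative, so $R_r([N])=p_{[N]}(r)\le\sum_S\alpha_Sp_S(r)$. Theorem 4.2 gives (14).

For (15), take $\beta=1$, $x=0$ and $F_i=m\operatorname{dist}(\cdot,K_i)^2$. These functions are normalized and even, so all optimal tilts vanish. By dominated convergence,

$$R_u(S)\longrightarrow-\log\mathbb P(uZ\in K_S)\qquad(m\to\infty). \tag{16}$$

Now apply (14) with $r=1/c$. □

For a random cohort with inclusion probabilities at least $\rho$, inequality (14) reads $\mathbb E R_{cr}(\mathbf S)\ge\rho R_r([N])/\kappa$. At the enlarged radius, the cohort thus retains on average nearly a fraction $\rho$ of the pooled penalty, however the clients' participation is correlated.

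## 5 EXACT CORE ANALYSIS

In this section we remove both constants under structural assumptions. We use different prices, taken from the multipliers of the pooled problem in the spirit of Owen (1975).

### 5.1 PRICES FROM A STOCHASTIC DIFFERENTIAL EQUATION

Fix $r$ and put $g_i=f_i(r\,\cdot)$, $g=g_{[N]}$ and $\mu=\mu_g$. Replace each $g_i$ by $g_i-\langle\int\nabla g_i\,d\mu,\cdot\rangle$. This changes neither $\mu$ nor any $\Gamma[g_S]=\beta R_r(S)$.

Integration by parts shows that the optimal tilt for $g$ equals $-\int\nabla g\,d\mu$. After the replacement we therefore have

$$\int\nabla g_i\,d\mu=0,\qquad g_i(0)=0,\qquad\Gamma[g]=-\log\mathbb E e^{-g(Z)} .$$

We recall the Föllmer process (Föllmer, 1985; Lehec, 2013). Let $W$ be a Brownian motion on $[0,1]$ with filtration $(\mathcal F_t)$, and let $P_t$ be its semigroup. For a convex $\psi$ with Lipschitz gradient, consider

$$dY_t=dW_t+u_t\,dt,\qquad u_t=\nabla\log P_{1-t}e^{-\psi}(Y_t),\qquad Y_0=0 .$$

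The drift is Lipschitz in space uniformly in $t$, so there is a strong solution. For $t<1$, the law of $Y_1$ given $\mathcal F_t$ has density proportional to $\exp\big(-\psi(z)-\frac{|z-Y_t|^2}{2(1-t)}\big)$. Moreover,

$$u_t=-\mathbb E[\nabla\psi(Y_1)\mid\mathcal F_t],\qquad-\log\mathbb Ee^{-\psi(Z)}=\mathbb E\psi(Y_1)+\tfrac12(u,u), \tag{17}$$

where $(u,v)=\mathbb E\int_0^1\langle u_t,v_t\rangle\,dt$.

Let $X$ be this process for $\psi=g$, with drift $v$. Then $X_1\sim\mu$. Define

$$v^i_t=-\mathbb E[\nabla g_i(X_1)\mid\mathcal F_t],\qquad\beta\pi_i=\mathbb Eg_i(X_1)+\tfrac12(v^i,v).$$

By (17), $\sum_iv^i=v$ and $\pi_{[N]}=R_r([N])$.

**Theorem 5.1.** *For every group $S$,*

$$R_r(S)\ge\pi_S+\frac1{2\beta}\sum_{i\in S,\ j\notin S}(v^i,v^j).$$

*Proof.* Let $Y$ and $u$ be the process and drift for $\psi=g_S$, driven by the same $W$. Then $Y_1-X_1=\int_0^1(u_t-v_t)\,dt$. Write $v^S=\sum_{i\in S}v^i$.

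We use in turn the zero tilt together with (17), the convexity of $g_S$, and the fact that $u-v$ is adapted:

$$
\begin{aligned}
\Gamma[g_S]&\ge\mathbb Eg_S(Y_1)+\tfrac12(u,u)\\
&\ge\mathbb Eg_S(X_1)+\mathbb E\langle\nabla g_S(X_1),Y_1-X_1\rangle+\tfrac12(u,u)\\
&=\mathbb Eg_S(X_1)-(v^S,u-v)+\tfrac12(u,u)\\
&\ge\mathbb Eg_S(X_1)+(v^S,v)-\tfrac12(v^S,v^S).
\end{aligned}
$$

The last step completes the square in $u$. The final expression equals $\beta\pi_S+\frac12(v^S,v-v^S)$. □

So the prices $\pi_i$ overcharge no group whenever the clients' drifts have nonnegative inner products.

### 5.2 DIMENSION ONE AND REFLECTION SYMMETRIES

For a unit vector $e$ let $\sigma_e z=z-2\langle z,e\rangle e$. Call a finite set $E$ of unit vectors a *reflection frame* if $\sum_{e\in E}c_e\,ee^{\mathsf T}=I$ for some weights $c_e>0$. The coordinate vectors form a reflection frame, and invariance under their reflections is called unconditionality. The edge directions of a regular simplex give another example.

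**Theorem 5.2.** *Suppose that one of the following holds.*

1. *$d=1$.*
2. *There is a reflection frame $E$ such that $f_i\circ\sigma_e=f_i$ for all $i$ and all $e\in E$.*

*Then $\pi$ lies in the core, and (4) holds for every fractional cover.*

*In particular, if the sets in Corollary 4.3 are invariant under the reflections of a common frame, then*

$$\mathbb P\big(Z\in K_{[N]}\big)\ge\prod_S\mathbb P(Z\in K_S)^{\alpha_S}. \tag{18}$$

*Proof.* Jensen's inequality gives $\mathbb Eg_i(X_1)\ge g_i(0)=0$. By Theorem 5.1, it therefore suffices to show that $(v^i,v^j)\ge0$ for all $i,j$.

Fix $t<1$. We have $v^i_t=-b_i(X_t)$, where

$$b_i(y)=\int\nabla g_i(z)\,\rho_y(z)\,dz,\qquad\rho_y(z)\propto\exp\Big(-g(z)-\frac{|z-y|^2}{2(1-t)}\Big),$$

and $\rho_y$ is a probability density.

*Case 1.* We have $b_i'(y)=\operatorname{Cov}_{\rho_y}(g_i'(z),z)/(1-t)\ge0$, since $g_i'$ is nondecreasing. Also $\mathbb Eb_i(X_t)=\int g_i'\,d\mu=0$. Nondecreasing functions of one random variable have nonnegative covariance, so $\mathbb E\,b_i(X_t)b_j(X_t)\ge0$.

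*Case 2.* A vector fixed by every $\sigma_e$ is zero. Hence the optimal tilt and the linear corrections of Section 5.1 vanish, and each $g_i$ remains invariant.

Fix $e\in E$. The derivative $\partial_eg_i$ is odd under $\sigma_e$. By convexity it is nonnegative where $\langle z,e\rangle>0$. Pairing $z$ with $\sigma_ez$ gives

$$\langle b_i(y),e\rangle=\int_{\langle z,e\rangle>0}\partial_eg_i(z)\,\rho_y(z)\Big(1-e^{-2\langle z,e\rangle\langle y,e\rangle/(1-t)}\Big)dz .$$

For every $i$, this is nonnegative when $\langle y,e\rangle\ge0$ and nonpositive when $\langle y,e\rangle\le0$. Consequently

$$\langle b_i(y),b_j(y)\rangle=\sum_{e\in E}c_e\langle b_i(y),e\rangle\langle b_j(y),e\rangle\ge0 .$$

In both cases, integrating over $t$ gives $(v^i,v^j)\ge0$. Inequality (18) follows from (4) and (16), because $\operatorname{dist}(\cdot,K_i)^2$ has the symmetries of $K_i$. □

For three unconditional convex bodies $K,L,M$, inequality (18) gives

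$$\mathbb P(Z\in K\cap L\cap M)\ge\big[\mathbb P(Z\in K\cap L)\,\mathbb P(Z\in L\cap M)\,\mathbb P(Z\in K\cap M)\big]^{1/2}.$$

Applying the Gaussian correlation inequality to pairs of these intersections gives only the exponent $2/3$.

## 6 EXAMPLES

### 6.1 QUADRATIC CASE

Suppose that each $F_i$ has constant Hessian $H_i\succeq0$. Then

$$R_r(S)=\frac1{2\beta}\log\det(I+\beta r^2H_S),\qquad w_S(u)=\operatorname{tr}\big[\beta u^2H_S(I+\beta u^2H_{[N]})^{-1}\big].$$

Since $H_{[N]}\succeq H_S$, we have $w_S(u)\le u\Gamma_{f_S}'(u)$. So the prices (5) lie in the core.

This case also shows that the factor $1+\varepsilon$ is essentially the best possible. Take $d=N$ and $H_i=Le_ie_i^{\mathsf T}$, and let $\alpha$ cover each client with total weight exactly one. For every fixed $c>0$,

$$\frac{\sum_S\alpha_SR_{cr}(S)}{R_r([N])}=\frac{\log(1+c^2\beta r^2L)}{\log(1+\beta r^2L)}\longrightarrow1\qquad(L\to\infty).$$

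Hence no enlargement of the radius by a constant permits $\kappa<1$ in (14).

### 6.2 HIGH NOISE CASE

In the plane, let

$$K_1=\{|z_1|\le\tfrac12\},\qquad K_2=\{|z_2|\le\tfrac12\},\qquad K_3=\{|z_1|+|z_2|\le1\}.$$

The sets $K_3$, $K_{\{1,3\}}$, $K_{\{2,3\}}$ and $K_{\{1,2,3\}}$ have areas $2$, $\frac32$, $\frac32$ and $1$. Take the losses used in (16), and let first $m\to\infty$ and then $r\to\infty$. For a convex body $K$ we have $\mathbb P(rZ\in K)\sim\operatorname{area}(K)/(2\pi r^2)$. Therefore

$$R_r(\{1,2,3\})+R_r(\{3\})-R_r(\{1,3\})-R_r(\{2,3\})\longrightarrow\log\tfrac98>0 .$$

So the penalty is not submodular in general. These losses are unconditional, which shows that Theorem 5.2 holds in cases where submodularity fails.

## REFERENCES

Lucas Agussurja, Xinyi Xu, and Bryan Kian Hsiang Low. On the convergence of the Shapley value in parametric Bayesian learning games. *arXiv:2205.07428*, 2022.

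Omar Al-Ghattas and David Gamarnik. The Gaussian Rogers–Shephard–Spingarn inequality. *arXiv:2612.45918*, 2027.

Anonymous. A stochastic gradient Langevin dynamics algorithm for noise intrinsic federated learning. Manuscript under double-blind review, n.d.

Kshipra Bhawalkar and Tim Roughgarden. Welfare guarantees for combinatorial auctions with item bidding. In *ACM-SIAM Symposium on Discrete Algorithms*, 2011.

Olga Bondareva. Some applications of linear programming methods to the theory of cooperative games. *Problemy Kibernetiki*, 10, 1963.

Károly Böröczky and Martin Henk. Cone-volume measure of general centered convex bodies. *Advances in Mathematics*, 286, 2016.

Pratik Chaudhari et al. Entropy-SGD: Biasing gradient descent into wide valleys. *Journal of Statistical Mechanics*, 124018, 2019.

Fan Chung, Ronald Graham, Péter Frankl, and James Shearer. Some intersection theorems for ordered sets and graphs. *Journal of Combinatorial Theory, Series A*, 43, 1986.

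Václav Chvátal. A greedy heuristic for the set-covering problem. *Mathematics of Operations Research*, 4, 1979.

Dario Cordero-Erausquin, Matthieu Fradelizi, and Bernard Maurey. The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. *Journal of Functional Analysis*, 214, 2004.

Thomas Courtade. Convex-order minorants and Gaussian correlation inequalities. *arXiv:2612.29273*, 2026.

Kate Donahue and Jon Kleinberg. Model-sharing games: Analyzing federated learning under voluntary participation. *arXiv:2010.00753*, 2020.

Hans Föllmer. An entropy approach to the time reversal of diffusion processes. In *Stochastic Differential Systems*, Springer, 1985.

Martin Henk and Eva Linke. Cone-volume measures of polytopes. *Advances in Mathematics*, 253, 2014.

Joseph Lehec. Representation formula for the entropy and functional inequalities. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 49, 2013.

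Emanuel Milman, Shohei Nakamura, and Hiroshi Tsuji. The Gaussian conjugate Rogers–Shephard inequality. *arXiv:2602.07981*, 2026.

Vitali Milman and Alain Pajor. Entropy and asymptotic geometry of non-symmetric convex bodies. *Advances in Mathematics*, 152, 2000.

Shohei Nakamura and Hiroshi Tsuji. The Gaussian correlation inequality for centered convex sets and the case of equality. *arXiv:2504.04337*, 2025.

Guillermo Owen. On the core of linear production games. *Mathematical Programming*, 9, 1975.

András Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 34, 1973.

Thomas Royen. A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East Journal of Theoretical Statistics*, 48, 2014.

Gideon Schechtman, Thomas Schlumprecht, and Joel Zinn. On the Gaussian measure of the intersection. *Annals of Probability*, 26, 1998.

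Xinwei Zhang, Mingyi Hong, Sairaj Dhople, Wotao Yin, and Yang Liu. FedPD: A federated learning framework with optimal rates and adaptivity to non-IID data. *arXiv:2005.11418*, 2020.

## 7 APPENDIX

### 7.1 CONTRACTION

*Proof of Lemma 2.1.* For $\lambda\in\mathbb R^d$ put

$$\Phi_\lambda(y)=-\log\mathbb E\,e^{-p(Z,y)-\langle\lambda,Z\rangle}.$$

This function is finite because $p$ is finite and has an affine minorant. It is convex by Prékopa's theorem. Integrating first in $z$ gives

$$\Gamma[p(z,\theta y)+g(y)]=\sup_\lambda\Gamma[\Phi_\lambda(\theta\,\cdot)+g].$$

For every $\nu$ with mean zero, convexity and Jensen's inequality give

$$\int\Phi_\lambda(\theta y)\,d\nu\le\theta\int\Phi_\lambda\,d\nu+(1-\theta)\Phi_\lambda(0)\le\int\Phi_\lambda\,d\nu .$$

By (2), $\Gamma[\Phi_\lambda(\theta\,\cdot)+g]\le\Gamma[\Phi_\lambda+g]$. Taking the supremum over $\lambda$ proves the first statement. The second is the case $\theta=0$. □

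### 7.2 CHANGE OF RADIUS

The convexity statement follows the proof of the (B)-theorem of Cordero-Erausquin, Fradelizi and Maurey (2004). We use their improved Poincaré inequality. It states that if $\mu$ has a log-concave density with respect to the standard Gaussian law, and $\varphi\in H^1(\mu)$ satisfies $\int\nabla\varphi\,d\mu=0$, then

$$\operatorname{Var}_\mu\varphi\le\tfrac12\int|\nabla\varphi|^2d\mu. \tag{19}$$

*Proof of Lemma 2.2.* The function $g(rz)$ is nonnegative and nondecreasing in $r$, so the same holds for $\Gamma_g(r)$. Taking $\nu$ standard Gaussian in (2) gives $\Gamma_g(r)\le\mathbb Eg(rZ)=O(r^2)$.

Write $r=e^t$. Then $\Gamma_g(e^t)=\max_\lambda\Psi(t,\lambda)$, where

$$\Psi(t,\lambda)=td+\tfrac d2\log2\pi-\log\int\exp\big(-g(z)-\langle\lambda,z\rangle-\tfrac12e^{-2t}|z|^2\big)\,dz .$$

The function $\Psi$ is smooth, and its Hessian in $\lambda$ is negative definite. By the implicit function theorem the maximizer $\lambda(t)$ is smooth, and hence so is $\Gamma_g$. At $\lambda=\lambda(t)$, with $X\sim\mu_{g(r\cdot)}$,

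$$\partial_t\Psi=d-\mathbb E|X|^2,\qquad\partial_t^2\Psi=2\,\mathbb E|X|^2-\operatorname{Var}|X|^2 .$$

The first identity gives $r\Gamma_g'(r)=d-\mathbb E|X|^2$. Integration by parts and $\mathbb EX=0$ give $\mathbb E\langle r\nabla g(rX)+X,X\rangle=d$, which proves the other formula for the derivative.

Since $\mathbb EX=0$, inequality (19) applies to $\varphi(z)=|z|^2$ and gives $\partial_t^2\Psi(t,\lambda(t))\ge0$. For each $t_0$, the smooth function $t\mapsto\Gamma_g(e^t)$ lies above $t\mapsto\Psi(t,\lambda(t_0))$ and touches it at $t_0$. Its second derivative at $t_0$ is therefore nonnegative. □

### 7.3 SYMMETRIZATION

We use the rotation argument of Schechtman, Schlumprecht and Zinn (1998) and of Milman and Pajor (2000). A tilted version for sets appears in Al-Ghattas and Gamarnik (2027, Proposition 4.2).

*Proof of Lemma 2.3.* Put

$$p(z,y)=\tfrac12\,g\big(2r(y+z)\big)+\tfrac12\,g\big(2r(y-z)\big).$$

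By orthogonal invariance, $\Gamma[2p]=2\Gamma_g(2\sqrt2\,r)$. Convexity gives

$$p(z,y)\ge g(2ry),\qquad p(z,0)=\tfrac12\bar g(2rz)\ge\bar g(rz).$$

Hence, by Lemma 2.1,

$$2\Gamma_g(2\sqrt2\,r)\ge\Gamma[p(z,y)+g(2ry)]\ge\Gamma_{\bar g}(r)+\Gamma_g(2r).$$

By Lemma 2.2, $\Gamma_g$ is convex in $\log r$, so $2\Gamma_g(2\sqrt2\,r)\le\Gamma_g(2r)+\Gamma_g(4r)$. Combining the two inequalities gives $\Gamma_{\bar g}(r)\le\Gamma_g(4r)$. □
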